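# Super-Geometric Approximation of the Optimal Controller for Linear Systems with One State Delay: A Padé Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear quadratic problem for stabilizable and detectable linear systems with one known, constant state delay. We prove that, for all large $N$, replacing the delay by its diagonal Padé approximant of order $N$ gives the optimal gains with error at most $(C/N)^N$. Applied to the true state history, these gains have excess cost at most $(C/N)^{2N}$. For a class of single-input plants, which includes every nondegenerate scalar plant and a metal-cutting model, no stabilizing linear controller of order $N$ driven by the current and delayed states has excess cost below $(c/N)^{4N}$. For these plants the least order that achieves excess cost $\varepsilon$ is therefore $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Finally, given an admissible initial controller, policy iteration on a least-squares model attains the same upper bound from finitely many samples, up to a term quadratic in a small data error. Its rank condition does not depend on $N$.

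## I. Introduction

The linear quadratic (LQ) regulator is a basic design method for time-delay systems. Its theory goes back to Krasovskii [1] and to Ross and Flügge-Lotz [2]. The optimal gains solve a Riccati system of partial differential equations, which in general must be approximated by a matrix algebraic Riccati equation (ARE). Averaging, spline and Legendre-tau schemes were developed in [3]–[6], and the regularity of the solution was studied in [7]. To our knowledge, the convergence theorems for these schemes give either no rate or rates that are powers of the order $N$. Such rates are natural, because rational approximations of the transfer function generally converge only algebraically [8].

Computations suggest that much more is true. Ito and Teglas [6] found the Legendre-tau scheme accurate at very low orders. Provoost and Michiels [9] showed that this scheme amounts to Padé approximation of the delay. For the $H_2$ norm they observed super-geometric convergence and proved a special case.

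The same question governs how much has to be learned when the plant is unknown. Cui, Pang and Jiang [10] extended Kleinman's policy iteration (PI) [11] to time-delay systems, expanding the value functional and the gain in $N$ basis functions. They give no rate in $N$, and their excitation condition grows with $N$. Yet a cubic gain kernel is accurate to about one percent in one of their examples, and in the other it outperforms a semi-discretized design with 26 states. Later work includes value iteration [12], Newton–Kleinman iteration in infinite dimensions [13], and reinforcement learning with history features [14]. We know of no result that determines the controller order needed for a given accuracy.

This paper makes three contributions, all for one state delay.

1. The optimal gain kernel is an entire function, and the Padé ARE computes it super-geometrically, with explicit constants (Theorems 1 and 2).
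2. For a class of single-input plants, the resulting controller order is asymptotically within a factor of two of the best possible among linear controllers driven by $x(t)$ and $x(t-\tau)$. Without $x(t-\tau)$, nondegenerate scalar plants have excess cost at least $cN^{-3}$ (Theorem 3).
3. PI started from an admissible controller attains the upper bound from data, under a rank condition of fixed size (Theorem 4).

Several tools are classical. The method of steps is used for delay Lyapunov matrices in [15]. Gauss collocation has the Padé approximant as its stability function and preserves quadratic identities [16], [17]. The central new step is that Gauss collocation in time turns the Padé filter back into an *exact* delay (Lemma 4). As a result, the exact and approximate gains are given by the same formula, with the exponential of a bounded operator replaced by its collocation approximation.

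Section II formulates the problem. Section III proves the convergence theorem, and Section IV bounds the controller order. Section V treats data-driven PI. Section VI gives two examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean or induced matrix norm, $\|\cdot\|$ is a Hilbert space or operator norm, and $\top$ denotes transposes and adjoints. We write $\mathcal M_2=\mathbb R^n\oplus L_2([-\tau,0],\mathbb R^n)$. On an interval of length $\tau$, $\mathcal P_N$ denotes the polynomials of degree at most $N$, and $\Pi$ is the $L_2$ projection onto $\mathcal P_{N-1}$, where $N\ge1$. On $[0,\infty)$, $\Pi$ acts separately on each *step* $[k\tau,(k+1)\tau]$. For a polynomial $p$, $p^\sharp(s)=p(-s)$. The positive constants $C,c$ may change between lines. They may depend on the plant, the delay and the weights, but not on $N$.

## II. Problem Formulation and Preliminaries

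### A. Problem Formulation

Consider
$$\dot x(t)=Ax(t)+A_dx(t-\tau)+Bu(t),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\tau>0$ is known. The state is $z(t)=(x(t),x_t)\in\mathcal M_2$, with $x_t(\theta)=x(t+\theta)$. The cost is
$$J(z_0,u)=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\qquad Q\ge0,\quad R>0.$$
Put $G=BR^{-1}B^\top$. A bounded linear feedback $u=-\mathbf Kz$ is *admissible* if the closed loop is exponentially stable.

**Assumption 1.** System (1) with output $Q^{1/2}x$ is exponentially stabilizable and detectable.

By [18, Theorem 5.2.12], this means that for $\operatorname{Re}s\ge0$,
$$\operatorname{rank}\,[\,sI-A-e^{-s\tau}A_d,\ B\,]=\operatorname{rank}\begin{bmatrix}sI-A-e^{-s\tau}A_d\\ Q^{1/2}\end{bmatrix}=n.\tag{2}$$
Assumption 1 holds throughout the paper.

**Problem 1.** Find a controller of the smallest possible order whose cost is within $\varepsilon$ of the optimum, and compute it from finitely many input-state samples.

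### B. Optimality and Stability

**Lemma 1** ([2], [3], [18, Chapter 6]). The optimal cost is $V^*(z_0)=\langle z_0,\mathbf P^*z_0\rangle$, where $\mathbf P^*\ge 0$ is self-adjoint and
$$\mathbf P^*(x,w)=\Big(P_0^*x+\int_{-\tau}^0P_1^*w\,d\theta,\ \ P_1^{*\top}(\cdot)x+\int_{-\tau}^0P_2^*(\cdot,\theta)w(\theta)\,d\theta\Big).$$
The kernels satisfy
$$\begin{aligned}
&A^\top P_0^*+P_0^*A-P_0^*GP_0^*+P_1^*(0)+P_1^{*\top}(0)+Q=0,\\
&\tfrac{d}{d\theta}P_1^*(\theta)=(A^\top-P_0^*G)P_1^*(\theta)+P_2^*(0,\theta),\\
&(\partial_\xi+\partial_\theta)P_2^*(\xi,\theta)=-P_1^{*\top}(\xi)GP_1^*(\theta),\\
&P_1^*(-\tau)=P_0^*A_d,\qquad P_2^*(-\tau,\theta)=A_d^\top P_1^*(\theta).
\end{aligned}\tag{3}$$
The optimal feedback $\mathbf K^*(x,w)=K_0^*x+\int_{-\tau}^0K_1^*w\,d\theta$, with $K_j^*=R^{-1}B^\top P_j^*$, is admissible. Every trajectory with $x,u\in L_2$ satisfies
$$J(z_0,u)=V^*(z_0)+\int_0^\infty|R^{1/2}(u+\mathbf K^*z)|^2dt.\tag{4}$$

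Exponential stability persists, with uniform constants, under small bounded perturbations. Hence, by (4), every $\mathbf K$ close enough to $\mathbf K^*$ is admissible and satisfies
$$J(z_0,-\mathbf Kz)-V^*(z_0)\le C\|\mathbf K-\mathbf K^*\|^2\|z_0\|^2.\tag{5}$$

### C. The Padé Model

Define
$$q_N(s)=\sum_{k=0}^N\frac{(2N-k)!\,N!}{(2N)!\,k!\,(N-k)!}s^k,\qquad r_N(s)=\frac{q_N(s)}{q_N(-s)},\qquad m_N(s)=r_N(-\tau s).$$
Then $m_N$ is the diagonal Padé approximant of $e^{-s\tau}$. The zeros of $q_N$ have negative real part [16] and modulus at least $N/2$ [19]. In particular, $|m_N|\le1$ for $\operatorname{Re}s\ge0$, with equality on the imaginary axis.

Let $L$ be the Legendre polynomial of degree $N$ on $[0,\tau]$, with $L(\tau)=1$. Put
$$\kappa=\frac{N!\,\tau^N}{(2N)!},\qquad\psi(t,s)=\kappa\sum_{k=0}^Ns^kL^{(N-k)}(t).$$
Using $L^{(j)}(\tau)=(-1)^{N-j}L^{(j)}(0)=\frac{(N+j)!}{j!(N-j)!\tau^j}$, one obtains
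$$\psi-\Pi\psi=\kappa s^NL,\quad\partial_t\psi=s\Pi\psi,\quad\psi(0,s)=q_N(-\tau s),\quad\psi(\tau,s)=q_N(\tau s).\tag{6}$$
Every scalar solution of $\phi'=s\Pi\phi$ in $\mathcal P_N$ is a multiple of $\psi(\cdot,s)$. Indeed, for $s\neq0$ a solution of degree below $N$ vanishes, and for $s=0$ the solutions are constant.

Let $\mathcal Z_N=\mathbb R^n\oplus\mathcal P_{N-1}^n\subset\mathcal M_2$. To $(x,w)\in\mathcal Z_N$ associate the unique $\phi\in\mathcal P_N^n$ on $[-\tau,0]$ with $\phi(0)=x$ and $\Pi\phi=w$. The Legendre-tau model [6], which we call the *Padé model*, is
$$\mathbf A_N(x,w)=(Ax+A_d\phi(-\tau),\ \phi'),\quad\mathbf Bu=(Bu,0),\quad\mathbf Q(x,w)=(Qx,0).$$
Its second component is a filter with input $x$, state $w$ and output $\phi(-\tau)$. By (6), the eigenvalues of the filter are zeros of $q_N(\tau s)$, so the filter is stable. Its transfer function is $m_NI$, as shown in [9].

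Let $\mathbf P^N$ be the stabilizing solution, when it exists, of the ARE of dimension $n(N+1)$,
$$\mathbf A_N^\top\mathbf P+\mathbf P\mathbf A_N-\mathbf P\mathbf BR^{-1}\mathbf B^\top\mathbf P+\mathbf Q=0.\tag{7}$$
Write the first component of $\mathbf P^N(x,w)$ as $P_0^Nx+\int_{-\tau}^0P_1^Nw\,d\theta$, with $P_1^N$ of degree below $N$. Put $K_j^N=R^{-1}B^\top P_j^N$ and
$$u^N=-\mathbf K^Nz=-K_0^Nx(t)-\int_{-\tau}^0K_1^N(\theta)x_t(\theta)\,d\theta.\tag{8}$$
This controller acts on the true history $x_t$. It does not contain the Padé filter.

## III. Model-Based Design

Let $\ell$ be the space of square-summable sequences $X=(X_0,X_1,\dots)$ in $\mathbb R^n$, and let $SX=(0,X_0,X_1,\dots)$. Matrices act on sequences term by term. Define
$$\mathcal A=A+A_dS,\qquad\mathcal H=\begin{bmatrix}\mathcal A&-G\\-Q&-\mathcal A^\top\end{bmatrix}.$$
Then $\|\mathcal H\|\le\rho:=|A|+|A_d|+\max(|G|,|Q|)$. Put $h=\rho\tau$ and
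$$\eta_N=\frac{N!\,h^N}{(2N)!}\le\Big(\frac{eh}{4N}\Big)^N,\tag{9}$$
where the inequality follows from Stirling's formula.

For a bounded operator $T$ on $\ell\oplus\ell$, define the boundary operator
$$\mathcal B(T)(X,Y)=(X-SX^+,\ Y^+-S^\top Y),\qquad(X^+,Y^+)=T(X,Y).$$
Note that $\|\mathcal B(T)-\mathcal B(\tilde T)\|\le\|T-\tilde T\|$. We identify a function $x$ on $[0,\infty)$ with the $\ell$-valued function given by $X_k(t)=x(k\tau+t)$, $t\in[0,\tau]$.

Four lemmas precede the main theorems. The first says that the optimality conditions are well posed in this representation.

**Lemma 2.** The operator $\mathcal B_*=\mathcal B(e^{\tau\mathcal H})$ has a bounded inverse.

*Proof.* For $X\in H^1([0,\tau],\ell)$ and a square-integrable input $U$, put
$$\Lambda(X,U)=(X'-\mathcal AX-BU,\ X(0)-SX(\tau))\in L_2([0,\tau],\ell)\oplus\ell.$$
The equation $\Lambda(X,U)=(F,a)$ says that $x$ has zero history, jumps by $a_k$ at time $k\tau$, and otherwise obeys (1) with an additional $L_2$ forcing. Under the feedback $\mathbf K^*$, exponential stability and Young's inequality give $x,u\in L_2$, and the equation then gives $X\in H^1$. Thus $\Lambda$ is onto.

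On $\ker\Lambda$, add and subtract a stabilizing output injection in (1). Young's inequality gives $\|x\|\le C(\|Q^{1/2}x\|+\|u\|)$, and (1) gives the same bound for $\dot x$. Hence the cost is coercive on $\ker\Lambda$.

Given $a,b\in\ell$, the functional
$$\int_0^\tau(\langle X,QX\rangle+\langle U,RU\rangle)\,dt+2\langle b,X(\tau)\rangle$$
therefore has a minimizer subject to $\Lambda(X,U)=(0,a)$. Since $\Lambda$ is onto, there are multipliers $(Y,y)$ such that, for all $(\tilde X,\tilde U)$,
$$\int_0^\tau(\langle QX,\tilde X\rangle+\langle RU,\tilde U\rangle)\,dt+\langle b,\tilde X(\tau)\rangle=\langle(Y,y),\Lambda(\tilde X,\tilde U)\rangle.\tag{10}$$
By integration by parts, (10) is equivalent to
$$RU=-B^\top Y,\quad Y'=-QX-\mathcal A^\top Y,\quad y=Y(0),\quad Y(\tau)-S^\top Y(0)=b.$$
So $Z=(X,Y)$ solves $Z'=\mathcal HZ$, and $\mathcal B_*Z(0)=(a,b)$. This proves that $\mathcal B_*$ is onto.

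Conversely, an element of $\ker\mathcal B_*$ gives a solution of (10) with $b=0$ and $(X,U)\in\ker\Lambda$. Testing with $(X,U)$ shows that its cost is zero, so $(X,U)=0$. Then $(Y,Y(0))$ is orthogonal to the range of $\Lambda$, so $Y=0$. The bounded inverse theorem completes the proof. ∎

Write $\gamma=\|\mathcal B_*^{-1}\|$. The next lemma is the classical error estimate for Gauss collocation, with explicit constants.

**Lemma 3.** Let $h\ge0$ be arbitrary, let $\eta_N$ be given by (9), and let $N\ge4h$. Let $H$ be an operator on a real or complex Hilbert space with $\tau\|H\|\le h$. Then $T_N(t)=\psi(t,H)q_N(-\tau H)^{-1}$ is well defined, and
$$T_N'=H\Pi T_N,\qquad T_N(0)=I,\qquad T_N(\tau)=r_N(\tau H).$$
Moreover,
$$\sup_{0\le t\le\tau}\|\Pi T_N(t)-e^{tH}\|\le e^{5h}\eta_N,\qquad\|r_N(\tau H)-e^{\tau H}\|\le e^{4h}\eta_N^2.$$

*Proof.* Factoring $q_N$ gives $\|q_N(-\tau H)^{-1}\|\le(1-2h/N)^{-N}\le e^{3h}$. The three identities follow from (6).

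Put $E=\kappa H^Nq_N(-\tau H)^{-1}$, so that $\|E\|\le e^{3h}\eta_N$ and $T_N-\Pi T_N=LE$. Then $T_N'=HT_N-LHE$, and
$$T_N(t)-e^{tH}=-HE\int_0^te^{(t-r)H}L(r)\,dr.$$
The first estimate follows from $|L|\le1$ and $1+he^h\le e^{2h}$.

For $t=\tau$, insert Rodrigues' formula and integrate by parts $N$ times. The integral then has norm at most
$$\frac{e^h\|H\|^N}{N!\,\tau^N}\int_0^\tau r^N(\tau-r)^Ndr=\frac{\tau e^h\eta_N}{2N+1}.$$
Since $h\le2N+1$, the second estimate follows. ∎

We now apply collocation to the Padé model itself. Call a function on $[0,\infty)$ a *spline* if it is continuous and has degree at most $N$ on each step.

If $F$ is a Hurwitz matrix, then $\dot\zeta=F\Pi\zeta$ has exactly one spline solution for each $\zeta(0)$, and this solution lies in $H^1(0,\infty)$. To see this, take $\Sigma>0$ with $F^\top\Sigma+\Sigma F=-I$. Since $\dot\zeta$ has degree below $N$,
$$\zeta^\top\Sigma\zeta\,\Big|_{k\tau}^{(k+1)\tau}=-\int_{k\tau}^{(k+1)\tau}|\Pi\zeta|^2dt.\tag{11}$$
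This gives uniqueness on each step. It also gives existence, because each step is a square linear system. Summing (11) gives $\Pi\zeta,\dot\zeta\in L_2$, and Poincaré's inequality on each step gives $\zeta\in L_2$.

For a spline $x$ and a history $w^0\in\mathcal P_{N-1}^n$, write $\bar x=\Pi x$ on $[0,\infty)$ and $\bar x=w^0$ on $[-\tau,0)$. A subscript on $\Pi$ indicates the variable in which it acts.

**Lemma 4.** For every spline $x$ and history $w^0$, the collocated filter equation
$$\partial_tw=\Pi_t\partial_\theta\phi,\qquad w(0,\cdot)=w^0,$$
has a unique spline solution. Here $\phi(t,\cdot)$ is associated with $(x(t),w(t,\cdot))$. The solution satisfies
$$\Pi_t\phi(t,-\tau)=\bar x(t-\tau),\qquad w(k\tau,\theta)=\bar x(k\tau+\theta).\tag{12}$$

*Proof.* It suffices to treat one scalar component and one step. Put $g(t,r)=\phi(t,r-\tau)$ on $[0,\tau]^2$. Then $g\in\mathcal P_N\otimes\mathcal P_N$, and the equation reads
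$$\mathcal Dg:=\partial_t\Pi_rg-\partial_r\Pi_tg=0.$$
The filter is stable, so (11) shows that a solution is determined by the data $g(\cdot,\tau)=x$ and $\Pi_rg(0,\cdot)=w^0(\cdot-\tau)$. Hence $\dim\ker\mathcal D\le2N+1$.

The operator $\mathcal D$ maps symmetric elements of $\mathcal P_N\otimes\mathcal P_N$ to antisymmetric elements of $\mathcal P_{N-1}\otimes\mathcal P_{N-1}$. The symmetric solutions therefore form a space of dimension at least
$$\frac{(N+1)(N+2)}2-\frac{N(N-1)}2=2N+1.$$
Thus all data are attained, and every solution satisfies $g(t,r)=g(r,t)$. In particular, $\Pi_tg(\cdot,0)=\Pi_rg(0,\cdot)$ and $\Pi_rg(\tau,\cdot)=\Pi_tg(\cdot,\tau)$. These are the identities (12). ∎

The next lemma treats the exact and approximate problems together. For $N=\infty$, we take $\Pi=I$, $\mathcal Z_N=\mathcal M_2$ and $\mathbf P^N=\mathbf P^*$.

**Lemma 5.** Let $N=\infty$, or let $N$ be finite and suppose that $\mathbf P^N$ exists. Let $Z=(X,Y)$, of degree at most $N$ if $N$ is finite, satisfy
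$$Z'=\mathcal H\Pi Z,\qquad X(0)-SX(\tau)=(x^0,0,\dots),\qquad Y(\tau)=S^\top Y(0).$$
Then
$$P_0^Nx^0=Y_0(0),\qquad P_1^N(\theta)^\top x^0=A_d^\top\,\Pi Y_0(\theta+\tau).$$

*Proof.* Call $(x,u)$ an *$N$-trajectory* from a state in $\mathcal Z_N$ if $x,u\in L_2$, the initial value and history are given by that state, and
$$\dot x=A\bar x(t)+A_d\bar x(t-\tau)+Bu.$$
For finite $N$ we also require that $x$ is a spline and $u=\Pi u$.

We claim that from each $\tilde z\in\mathcal Z_N$ there is an $N$-trajectory $(\tilde x,\tilde u)$ such that
$$\int_0^\infty(\bar x^\top Q\,\Pi\tilde x+u^\top R\tilde u)\,dt=\langle z,\mathbf P^N\tilde z\rangle\tag{13}$$
for every $N$-trajectory $(x,u)$ from every $z\in\mathcal Z_N$. For $N=\infty$, polarize (4) and take the optimal trajectory from $\tilde z$.

For finite $N$, Lemma 4 identifies $N$-trajectories with spline solutions of $\dot\zeta=\mathbf A_N\Pi\zeta+\mathbf Bu$ having $x,u\in L_2$. It also shows that $\zeta(k\tau)\to0$. For two such solutions, the increment of $\langle\zeta,\mathbf P^N\tilde\zeta\rangle$ over a step is
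$$\int\big(\langle\dot\zeta,\mathbf P^N\Pi\tilde\zeta\rangle+\langle\Pi\zeta,\mathbf P^N\dot{\tilde\zeta}\rangle\big)dt.$$
By (7), the integrand equals
$$(u+\mathbf K^N\Pi\zeta)^\top R(\tilde u+\mathbf K^N\Pi\tilde\zeta)-\bar x^\top Q\,\Pi\tilde x-u^\top R\tilde u.$$
Since $\mathbf A_N-\mathbf B\mathbf K^N$ is Hurwitz, (11) provides an $N$-trajectory with $\tilde u=-\mathbf K^N\Pi\tilde\zeta$. Summing over the steps proves (13).

Now let $x,p$ be the functions on $[0,\infty)$ that correspond to $X,Y$. The boundary conditions make them continuous. Put $\bar p=\Pi p$ and $u=-R^{-1}B^\top\bar p$. Then $(x,u)$ is an $N$-trajectory from $(x^0,0)$, and
$$-\dot p=Q\bar x+A^\top\bar p(t)+A_d^\top\bar p(t+\tau).$$
Write $\tilde z=(\tilde x^0,\tilde w)$ and integrate $\frac d{dt}(p^\top\tilde x)$ over $[0,\infty)$. The terms containing $A$ cancel. Those containing $A_d$ cancel except for the history of $\tilde x$. Hence the left side of (13) equals
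$$p(0)^\top\tilde x^0+\int_{-\tau}^0\bar p(\theta+\tau)^\top A_d\tilde w(\theta)\,d\theta.$$
The right side is $x^{0\top}(P_0^N\tilde x^0+\int_{-\tau}^0P_1^N\tilde w\,d\theta)$. Since $\tilde z$ is arbitrary, the lemma follows. ∎

Define $\mathcal Ix=((x,0,\dots),0)$ and $\mathcal C(X,Y)=Y_0$.

**Theorem 1.** Under Assumption 1,
$$P_0^*=\mathcal C\mathcal B_*^{-1}\mathcal I,\qquad P_1^*(\theta)^\top=A_d^\top\mathcal Ce^{(\theta+\tau)\mathcal H}\mathcal B_*^{-1}\mathcal I.\tag{14}$$
Thus $P_1^*$ and $K_1^*$ extend to entire functions of exponential type at most $\rho$, a bound independent of $\tau$. For $\xi\le\theta$,
$$P_2^*(\xi,\theta)=A_d^\top P_1^*(\theta-\xi-\tau)-\int_0^{\xi+\tau}P_1^{*\top}(\xi-r)GP_1^*(\theta-r)\,dr.\tag{15}$$

*Proof.* Apply Lemma 5 with $N=\infty$ to $Z(t)=e^{t\mathcal H}\mathcal B_*^{-1}\mathcal Ix^0$. This gives (14). Integrating the third equation of (3) from the boundary $\xi=-\tau$ gives (15). ∎

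**Theorem 2.** Under Assumption 1, let $N\ge4h$ and $\gamma e^{4h}\eta_N\le1/2$. Then the following properties hold.

1. The ARE (7) has a stabilizing solution. With $\mathcal B_N=\mathcal B(r_N(\tau\mathcal H))$, and with $T_N$ formed from $H=\mathcal H$,
$$P_0^N=\mathcal C\mathcal B_N^{-1}\mathcal I,\qquad P_1^N(\theta)^\top=A_d^\top\mathcal C\,\Pi T_N(\theta+\tau)\,\mathcal B_N^{-1}\mathcal I.\tag{16}$$
2. The errors satisfy
$$|P_0^N-P_0^*|\le2\gamma^2e^{4h}\eta_N^2,\qquad\|P_1^N-P_1^*\|_\infty\le3\gamma|A_d|e^{5h}\eta_N.$$
Substituting $P_1^N$ into (15) gives $P_2^*$ with uniform error at most $C\eta_N$.
3. For all sufficiently large $N$, the controller (8) is admissible for (1), and
$$J(z_0,u^N)-V^*(z_0)\le C\Big(\frac{e\rho\tau}{4N}\Big)^{2N}\|z_0\|^2\qquad\text{for all }z_0\in\mathcal M_2.$$

*Proof.* Since $\eta_N\le1$, Lemma 3 gives $\gamma\|\mathcal B_N-\mathcal B_*\|\le1/2$. Therefore $\mathcal B_N$ is invertible, with
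$$\|\mathcal B_N^{-1}\|\le2\gamma,\qquad\|\mathcal B_N^{-1}-\mathcal B_*^{-1}\|\le2\gamma^2e^{4h}\eta_N^2.\tag{17}$$

A stabilizing solution of (7) exists unless $\mathbf A_N$ has an uncontrollable eigenvalue $s$ with $\operatorname{Re}s\ge0$, or a $\mathbf Q$-unobservable eigenvalue $s$ with $\operatorname{Re}s=0$ [20]. We exclude both cases, working over $\mathbb C$ and writing $\mu=m_N(s)$.

In the first case, eliminating the stable filter gives $v\ne0$ with $(A+\mu A_d)^\top v=sv$ and $B^\top v=0$. Let $Y^k$ be the normalization of $(v,\mu v,\dots,\mu^kv,0,\dots)$, and put $Z^k=(0,Y^k)$. Since $|\mu|\le1$, we have $(S^\top-\mu)Y^k\to0$, and hence $(\mathcal H+s)Z^k\to0$. It follows that $(r_N(\tau\mathcal H)-\mu)Z^k\to0$. Thus $\mathcal B_NZ^k\to0$, contrary to (17).

In the second case, $|\mu|=1$, and there is $v\ne0$ with $(A+\mu A_d)v=sv$ and $Qv=0$. Let $X^k$ be the normalization of $(v,\mu^{-1}v,\dots,\mu^{-k}v,0,\dots)$, and put $Z^k=(X^k,0)$. Then $(S-\mu)X^k\to0$ and $(\mathcal H-s)Z^k\to0$. Since $r_N(\tau s)=\mu^{-1}$, we again obtain $\mathcal B_NZ^k\to0$, a contradiction.

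So $\mathbf P^N$ exists, and Lemma 5 applied to $Z(t)=T_N(t)\mathcal B_N^{-1}\mathcal Ix^0$ gives (16).

The bound on $P_0^N$ follows from (14), (16) and (17). The bound on $P_1^N$ follows from
$$\|\Pi T_N(t)\mathcal B_N^{-1}-e^{t\mathcal H}\mathcal B_*^{-1}\|\le2\gamma e^{5h}\eta_N+2\gamma^2e^{5h}\eta_N^2\le3\gamma e^{5h}\eta_N.$$
The right side of (15) is locally Lipschitz in $P_1^*$, which completes the proof of 2). Finally, $\|\mathbf K^N-\mathbf K^*\|\le C\eta_N$, so (5) and (9) give 3). ∎

**Remark 1.** The value functional itself is not smooth. For $n=1$, (14), (15) and the first equation of (3) give $(\partial_\theta-\partial_\xi)P_2^*=-A_d^2Q$ on the diagonal, as the limit from the side $\xi<\theta$. By symmetry, $P_2^*$ has a kink there whenever $A_dQ\ne0$. Polynomials on the square cannot then approximate $P_2^*$ even geometrically. Theorem 2 shows that this error does not reach the Padé gains.

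**Remark 2.** For $B=0$, Theorem 2 concerns the Lyapunov equation of an exponentially stable system. It shows that the squared $H_2$ norm of the Padé model has error $O(\eta_N^2)$. This is the behavior observed in [9] for one delay and the Legendre basis.

## IV. The Order of Near-Optimal Controllers

Consider all finite-dimensional linear controllers with access to the current and delayed states:
$$\begin{aligned}\dot\xi&=F\xi+E_0x(t)+E_1x(t-\tau),\\u&=H\xi+D_0x(t)+D_1x(t-\tau).\end{aligned}\tag{18}$$
The *order* is $\dim\xi$. For an exponentially stabilizing controller, define the excess cost $\mathcal E$ as the sum of $J-V^*$ over the initial states $(b,0)$, where $b$ runs through the columns of $B$ and $\xi(0)=0$. This is the excess $H_2$ cost for disturbances at the plant input. Let $\mathcal E_N$ be its infimum over orders at most $N$.

For the lower bound, suppose that $m=1$ and $A_d=Ba^\top$ for some $a\in\mathbb R^n$. Define the polynomials
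$$\nu(s)=\operatorname{adj}(sI-A)B,\qquad\chi_0(s)=\det(sI-A),\qquad\chi_1=-a^\top\nu,$$
$$\alpha=\chi_0\chi_0^\sharp+\chi_1\chi_1^\sharp+R^{-1}\nu^{\sharp\top}Q\nu,\qquad\beta=\chi_0^\sharp\chi_1,\qquad\Delta=\alpha^2-4\beta\beta^\sharp.$$

**Theorem 3.** Under Assumption 1, the following properties hold.

1. For every plant and all sufficiently large $N$, $\mathcal E_{mN}\le(C/N)^{2N}$.
2. Suppose that $m=1$, $A_d=Ba^\top$, and $\Delta$ has a zero of odd multiplicity. Then $\mathcal E_N\ge(c/N)^{4N}$ for all $N\ge1$. Hence, as $\varepsilon\to0$, the least order $N(\varepsilon)$ that achieves $\mathcal E\le\varepsilon$ satisfies
$$\frac14-o(1)\le N(\varepsilon)\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\le\frac12+o(1).$$
3. Every scalar plant ($n=m=1$) with $A_dBQ\ne0$ satisfies the hypotheses of 2). For such a plant, stabilizing controllers of order at most $N$ with $E_1=0$ and $D_1=0$ have $\mathcal E\ge cN^{-3}$.

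*Proof.* 1) Put $k=\Pi(e^{-\theta}K_1^N)$. By Theorem 1, $e^{-\theta}K_1^*$ has exponential type, so its Taylor polynomial of degree $N-1$ has error at most $(C/N)^N$ on $[-\tau,0]$. Together with Theorem 2, this gives $\|e^\theta k-K_1^*\|_{L_2}\le(C/N)^N$.

Write $e^\theta k(\theta)=-He^{-F\theta}E_0$, where $F$ consists of $m$ Jordan blocks of size $N$ with eigenvalue $-1$. The function
$$\xi(t)=\int_{-\tau}^0e^{-F\theta}E_0x(t+\theta)\,d\theta$$
solves the first equation of (18) with $E_1=-e^{F\tau}E_0$. It vanishes at $t=0$ when the history is zero, and any other solution differs from it by an exponentially decaying term. Take $D_0=-K_0^N$ and $D_1=0$. Stability and the cost bound follow from (5).

2) The proof has three steps.

*Step 1: Frequency-domain identities.* A controller (18) has the form $\hat u=-K(s)\hat x$. With $d(s)$ a multiple of $\det(sI-F)$, the product $dK$ is affine in $e^{-s\tau}$, and its coefficients are polynomials of degree at most $N$. Scale $d$ so that its largest coefficient has modulus one. Define
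$$K^*(s)=K_0^*+\int_{-\tau}^0K_1^*(\theta)e^{s\theta}d\theta,\qquad\chi=\chi_0+\chi_1e^{-s\tau},$$
$$f=\chi+K\nu=\frac{p_0+p_1e^{-s\tau}}d,\qquad f_*=\chi+K^*\nu.$$
Here $p_0,p_1$ are real polynomials of degree at most $N+n$. The response from $(B,0)$ has Laplace transform $\hat x=\nu/f$. By (4) and Parseval's identity,
$$\mathcal E=\frac R{2\pi}\int_{-\infty}^\infty\Big|\frac{f_*}f(\mathrm i\omega)-1\Big|^2d\omega.\tag{19}$$

For $y\in C_c^\infty(0,\infty)$, the functions with transforms $\nu\hat y$ and $\chi\hat y$ form a trajectory $(x,u)$ of (1) from the zero state. Apply (4) and concentrate $\hat y$ near $\pm\mathrm i\omega$. This gives the return difference identity
$$|f_*|^2=\alpha+\beta e^{-s\tau}+\beta^\sharp e^{s\tau},\qquad s=\mathrm i\omega.$$
Put $v=dd^\sharp$. On the imaginary axis,
$$W:=|d|^2(|f|^2-|f_*|^2)=w_0+w_1e^{-s\tau}+w_{-1}e^{s\tau},$$
where
$$w_0=p_0p_0^\sharp+p_1p_1^\sharp-v\alpha,\qquad w_1=p_0^\sharp p_1-v\beta,\qquad w_{-1}=w_1^\sharp.$$
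These polynomials have degree at most $M=2N+2n$.

*Step 2: Small excess cost makes each $w_j$ small.* Put $\sigma=2\pi/(3\tau)$. Suppose that $0<\delta\le1/2$ and $\mathcal E\le R\sigma\delta^2/(4\pi)$. It suffices to prove that $\delta\ge(c/N)^{2N}$.

By (19), the set where $|f_*/f-1|>\delta$ has measure at most $\sigma/2$. Hence there is a set $\mathcal S\subset[0,\sigma]$ of measure at least $\sigma/2$ such that
$$|W|\le6\delta|d|^2|f_*|^2\tag{20}$$
at every frequency $\omega+k\sigma$ with $\omega\in\mathcal S$ and $k\in\mathbb Z$.

Let $\mathcal T$ be the shift $\omega\mapsto\omega+\sigma$, and put $\Theta=(I+\mathcal T+\mathcal T^2)/3$. The operator $I-\Theta$ lowers the degree of a polynomial. The operator $\Theta$ lowers the degree of $p$ in $p(\omega)e^{\mathrm ik\omega\tau}$ for $k=\pm1,\pm2$. For polynomials of degree at most $M$, the operator
$$\sum_{l=M+1}^{2M+1}\binom{2M+1}l\Theta^l(I-\Theta)^{2M+1-l}$$
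therefore fixes functions of the first kind and annihilates those of the second kind. It is a combination of $\mathcal T^0,\dots,\mathcal T^{4M+2}$ whose coefficients have total modulus at most $3^{2M+1}$.

Apply this operator to $e^{\mathrm ij\omega\tau}W$ for $j=0,\pm1$. The result is $w_j(\mathrm i\omega)$. All the frequencies involved are $O(N)$, and there $|d|^2|f_*|^2\le(CN)^{2N}$. So (20) gives
$$|w_j|\le\delta(CN)^{2N}\tag{21}$$
on $\mathrm i\mathcal S$. By the Remez and Bernstein inequalities [21], the maximum of a polynomial of degree at most $M$ on a fixed disc is at most $C^M$ times its supremum on $\mathrm i\mathcal S$. Thus (21) holds on any fixed disc, with a larger $C$.

*Step 3: A winding number.* Let $s_0$ be a zero of $\Delta$ of odd multiplicity. Choose $r_0>0$ so that no other zero lies in $|s-s_0|\le2r_0$. We claim that $|v|\ge c^N$ on some circle $|s-s_0|=r$ with $r\in[r_0,2r_0]$.

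Write $v=v_0\prod_l(s-\lambda_l)$ and $t_l=|\lambda_l-s_0|$. The scaling of $d$ gives $|v_0|\prod_l(1+|\lambda_l|)\ge1$, and hence $|v_0|\prod_l(1+t_l)\ge c^N$. On the circle, $|s-\lambda_l|\ge|r-t_l|$. The mean of $\log(|r-t|/(1+t))$ over $r\in[r_0,2r_0]$ is bounded below uniformly in $t\ge0$. Summing over the at most $2N$ zeros proves the claim.

On this circle, $|w_j/v|\le\delta(CN)^{2N}$. The rational function $g=(p_0p_0^\sharp-p_1p_1^\sharp)/v$ satisfies
$$g^2=\Big(\alpha+\frac{w_0}v\Big)^2-4\Big(\beta+\frac{w_1}v\Big)\Big(\beta^\sharp+\frac{w_{-1}}v\Big).$$
Also, $|\Delta|$ is bounded below on the annulus $r_0\le|s-s_0|\le2r_0$. If $\delta(CN)^{2N}$ were below a suitable constant, we would have $|g^2-\Delta|<|\Delta|$ on the circle. Then $g^2$ and $\Delta$ would have the same winding number about zero. The first is even and the second is odd, which is impossible. Hence $\delta\ge(c/N)^{2N}$. The bounds on $N(\varepsilon)$ follow from this and 1) by taking logarithms.

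3) Put $q=B^2Q/R>0$. Direct calculation shows that the quartic $\Delta$ vanishes exactly when
$$s^2=A^2+(\sqrt q\pm\mathrm iA_d)^2.$$
These two values are distinct and nonreal, so $\Delta$ has four simple zeros.

Now let $E_1=0$ and $D_1=0$, so that $K$ is rational. The number $k_*=K_1^*(-\tau)=R^{-1}BP_0^*A_d$ is nonzero. Two integrations by parts give
$$\operatorname{Re}\big[\mathrm i\omega(K-K^*)(\mathrm i\omega)\big]=\varrho(\omega)+k_*\cos\omega\tau+O(1/\omega).$$
Here $|d(\mathrm i\omega)|^2\varrho(\omega)$ is a real polynomial of degree at most $2N+1$, and the remainder does not depend on the controller.

Of the $4N$ periods of the cosine in $[8\pi N/\tau,16\pi N/\tau]$, at least $N$ have no interior sign change of $\varrho$. On one third of each such period, $|\varrho+k_*\cos\omega\tau|\ge|k_*|/2$. For large $N$ we have $|f-f_*|\ge c/N$ and $|f_*|\le CN$ there. Thus $|f_*/f-1|\ge cN^{-2}$ on a set of measure at least $cN$, and (19) gives the bound. The classes of controllers are nested, so it extends to all $N\ge1$. ∎

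**Remark 3.** The usual implementation of a Padé design feeds back the state of the Padé filter. It is a controller with $E_1=0$ and $D_1=0$. For the scalar plants in 3), its excess cost is therefore at least $cN^{-3}$, in line with the rational approximation rates in [8]. The same gains used as in (8) have excess cost at most $(C/N)^{2N}$.

## V. Data-Driven Policy Iteration

Suppose that $A,A_d,B$ are unknown. As in [10], an admissible feedback $\mathbf K_1(x,w)=K_{0,1}x+\int_{-\tau}^0K_{1,1}w\,d\theta$ is given. From finitely many intervals $[t_k,t_{k+1}]$ of one trajectory, form matrices $\Xi$ and $\Omega$ with columns
$$\Xi_k=x(t_{k+1})-x(t_k),\qquad\Omega_k=\int_{t_k}^{t_{k+1}}\begin{bmatrix}x(t)\\x(t-\tau)\\u(t)\end{bmatrix}dt.$$
The entries may contain measurement and quadrature errors.

**Assumption 2.** $\operatorname{rank}\Omega=2n+m$.

The data error is measured by $\delta=|(\Xi-[A,A_d,B]\Omega)\Omega^\dagger|$, where $\Omega^\dagger$ is the pseudoinverse. It is zero for exact data.

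**Algorithm 1** (Padé policy iteration).

1. Set $[\hat A,\hat A_d,\hat B]=\Xi\Omega^\dagger$ and form its Padé model $(\hat{\mathbf A}_N,\hat{\mathbf B})$. Restrict $\mathbf K_1$ to $\mathcal Z_N$.
2. *Policy evaluation:* with $\mathbf F_i=\hat{\mathbf A}_N-\hat{\mathbf B}\mathbf K_i$, solve
$$\mathbf F_i^\top\mathbf P_i+\mathbf P_i\mathbf F_i+\mathbf Q+\mathbf K_i^\top R\mathbf K_i=0.$$
3. *Policy improvement:* set $\mathbf K_{i+1}=R^{-1}\hat{\mathbf B}^\top\mathbf P_i$ and return to step 2.

The gains act on the true history through their polynomial kernels, as in (8).

**Theorem 4.** Under Assumptions 1 and 2, there are $\delta_0,N_0,C>0$, depending only on the plant, the delay, the weights and $\mathbf K_1$, with the following property. If $\delta\le\delta_0$ and $N\ge N_0$, then Algorithm 1 is well defined and converges to a gain $\hat{\mathbf K}$ that is admissible for (1). Moreover,
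$$\|\hat{\mathbf K}-\mathbf K^*\|\le C(\delta+\eta_N),\qquad J(z_0,-\hat{\mathbf K}z)-V^*(z_0)\le C(\delta+\eta_N)^2\|z_0\|^2.$$

*Proof.* By Assumption 2, the estimated matrices are within $\delta$ of the true ones. We first show that $\mathbf F_1$ is Hurwitz.

For $\operatorname{Re}s\ge0$, put $\phi_s=\psi(\cdot,s)/q_N(\tau s)$ and write $\phi_s=\Pi\phi_s+\lambda L$. The coefficient of $L$ in the Legendre expansion of $t\phi_s'$ is $N\lambda$. Since $\phi_s(\tau)=1$,
$$\tau-\|\phi_s\|^2=\int_0^\tau t\,(|\phi_s|^2)'dt=2\operatorname{Re}s\int_0^\tau t|\Pi\phi_s|^2dt+2N|\lambda|^2\|L\|^2\ge0.$$
Hence $\|\Pi\phi_s\|\le\sqrt\tau$. Eliminating the filter shows that $s$ is an eigenvalue of $\mathbf F_1$ only if
$$sI-\hat A-m_N(s)\hat A_d+\hat B\Big(K_{0,1}+\int_{-\tau}^0K_{1,1}(\theta)\Pi\phi_s(\theta+\tau)\,d\theta\Big)\tag{22}$$
is singular.

For $\delta\le1$, all terms of (22) other than $sI$ are uniformly bounded. So only a fixed compact half-disc needs to be considered. On this set, Lemma 3 with $H=s$ gives $m_N(s)\to e^{-s\tau}$ and $\Pi\phi_s(\theta+\tau)\to e^{s\theta}$ uniformly. As $N\to\infty$ and $\delta\to0$, (22) therefore converges uniformly to the characteristic matrix of (1) under $\mathbf K_1$. That matrix is invertible on the half-disc, so $\mathbf F_1$ is Hurwitz for small $\delta$ and large $N$.

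The same compactness argument applied to (2) shows that the estimated plant satisfies Assumption 1 and that its Padé model is detectable. For a detectable finite-dimensional problem, Kleinman's iteration from a stabilizing gain is well defined and converges to the stabilizing solution of the ARE [11], [20]. Thus $\hat{\mathbf K}$ is the Padé gain of the estimated plant.

The operator $\mathcal H$ of the estimated plant differs from the true one by $O(\delta)$. By (14), the two optimal gains differ by $O(\delta)$. For small $\delta$, the constants of the estimated plant satisfy $\hat\gamma\le2\gamma$ and $\hat h\le h+C\delta\le h+1$. Also $\hat\eta_N\le\eta_N+C\delta$, because $N(h+1)^{N-1}N!/(2N)!$ is bounded in $N$. Theorem 2, applied to the estimated plant, now gives the gain estimate. Admissibility and the cost estimate follow from (5). ∎

**Remark 4.** Algorithm 1 is indirect, whereas the method of [10] estimates the value functional directly. In return, the rank condition and the sensitivity to data errors do not grow with $N$. With exact data, the same $2n+m$ linearly independent samples serve for every accuracy.

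## VI. Practical Applications

### A. A Scalar Plant

Let $\dot x(t)=-x(t-1)+u(t)$ and $Q=R=1$. Put $p(s)=sq_N(s)+q_N(-s)$. The optimal closed-loop polynomial of the Padé model is the Hurwitz factor of $pp^\sharp+q_Nq_N^\sharp$, and $P_0^N$ is the difference between the open-loop and closed-loop traces. This gives the following values, which are illustrative and are not used in any proof.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $P_0^N$ | 0.912290 | 0.894782 | 0.894239 | 0.894243 |

### B. Regenerative Chatter in Metal Cutting

The metal-cutting model of [10] has $\tau=1.3$, $Q=100I$, $R=1$, and
$$A=\begin{bmatrix}0&1\\-10.5&-0.1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.5\end{bmatrix},\qquad A_d=B\,[1,\ 0].$$
Condition (2) holds. Here $\chi_0=s^2+0.1s+10.5$ and $\chi_1=-1/2$, so
$$\alpha=\chi_0\chi_0^\sharp+\tfrac14+25(1-s^2),\qquad\Delta=\alpha^2-\chi_0\chi_0^\sharp.$$
Suppose that $\Delta=g^2$ for a monic quartic $g$. Then $(\alpha-g)(\alpha+g)=\chi_0\chi_0^\sharp$. Comparing degrees and leading coefficients gives $\alpha-g=1/2$, and hence $\alpha=\chi_0\chi_0^\sharp+1/4$, which is false.

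Thus $\Delta$ has a zero of odd multiplicity. By Theorem 3, no controller of the form (18) is exactly optimal for this plant, and excess cost $\varepsilon$ requires order $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

## VII. Conclusions

For stabilizable and detectable linear systems with one state delay, the Padé ARE determines the optimal gains super-geometrically. PI attains this accuracy from finitely many samples, up to the data error. For the single-input class in Theorem 3, the resulting controller order is asymptotically optimal within a factor of two. We have not closed that factor, and the lower bound does not cover general multi-input plants. Input delays and several state delays are not treated here.
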